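# Near-Minimax Generalization of Random Equilibria in Wide GANs with Fixed Latent Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Adversarial Network (GAN) with an unrestricted discriminator is rewarded for reproducing its training set, but only on the finitely many latent vectors it is trained on. Nagarajan, Raffel and Goodfellow suggested that fixing these vectors might prevent memorization. We show that it can make the GAN learn the data distribution at nearly the best possible rate.

We draw an infinitely wide generator from its Gaussian prior, conditioned on reproducing $n$ training points *exactly* on $m$ fixed random latent vectors. Suppose that the data have a positive $\beta$-Hölder density on the $d$-dimensional torus with $d\ge2$, that the prior covariance is the deep ReLU neural tangent kernel, and that the latent sphere has fixed dimension $K\ge\beta+d$. Then with high probability the total variation error on unseen latent vectors is at most
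$$n^{o(1)}\Big(m^{-\beta/(2K)}+\sqrt{m^{d/(2K)}/n}\Big).$$
For a suitable $m$, this is the minimax rate $n^{-\beta/(2\beta+d)}$ up to the factor $n^{o(1)}$. We also give bounds for other priors with polynomial spectral decay. The results concern a random equilibrium, which need not be the one found by gradient descent.

## 1 Introduction

Guarantees for GANs [12] usually rest on keeping the discriminator weak. A discriminator that can recognize individual training points is satisfied only by the empirical distribution, which contains nothing new.

Nagarajan, Raffel and Goodfellow [18] observed that this reasoning overlooks the generator. The generator is constrained only on the latent vectors sampled in training, so memorization on unseen latent vectors is itself a learning task. They bounded uniform convergence in this task, and proposed training on a fixed latent set of moderate size. This leaves their motivating question open, since a generator that does not copy the data may simply produce noise. Can a generator that outputs nothing but training points on its training latent vectors produce the *true* distribution on unseen ones?

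We answer this for a generator chosen at random, according to an infinite-width prior, among all exact equilibria. For smooth positive densities on a torus, and a sufficiently large fixed latent dimension, we show the following.

1. A random equilibrium converges to the data distribution in total variation over a polynomially wide range of latent set sizes. The range starts at one latent vector per datapoint.
2. For priors of regularity $s\le1$, which include the neural tangent kernel, the error bound is that of a kernel density estimator with bandwidth $m^{-s/K}$. Choosing the number of latent vectors $m$, and tuning nothing else, gives the minimax exponent.

**Related Work.** Arora et al. [1] prove generalization in the weak metric defined by a small discriminator class. Optimal rates for smooth distributions are known when the networks are suitably restricted [16, 21, 23]. Yang and E [26] rely on early stopping. Vardanyan et al. [25] prevent copying through a left-invertibility penalty, and obtain the Wasserstein rate of the empirical distribution. Luzi et al. [17] study interpolation by linear generators. To our knowledge, no earlier result gives the minimax exponent in total variation for a GAN that exactly fits its sample against an unrestricted discriminator.

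For diffusion models, Farghly et al. [8] prove obstructions to benign overfitting. George et al. [10] and Urfin et al. [24] show that the number of noise draws per datapoint governs overfitting there.

The idea of studying a random interpolator comes from supervised learning [4, 5]. Conditioning a simulator to reproduce the data, or several copies of it, is the idea behind approximate Bayesian computation [22] and data cloning [14]. There, and in Gaussian process latent variable models [19], the latent variables are integrated out. Here they are frozen, and this is the main difficulty.

Our proof follows the numerator and denominator scheme of posterior contraction theory [11]. It also borrows from the theory of occupation densities [9] and of Schrödinger bridges [15]. Han and Niles-Weed [13] use permanents to compare shuffled and independent samples, as we do.

### 1.1 Preliminaries

The data space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. As in [18], it can be read as an embedding of the images. The training set $S_{\rm data}=\{x_1,\dots,x_n\}$ is drawn i.i.d. from a density $p$, and $p_n$ is its empirical distribution.

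The latent space is the sphere $\mathbb S^K\subset\mathbb R^{K+1}$ with $K\ge2$ and uniform distribution $\gamma$. The set $S_{\rm latent}=\{z_1,\dots,z_m\}$ is drawn i.i.d. from $\gamma$, independently of the data. We take $m=\kappa n$ for an integer $\kappa\ge1$.

A generator is a continuous map $G:\mathbb S^K\to\mathbb R^d$ whose output is read modulo 1. We write $P_G$ for the law of this output when $z\sim\gamma$. With the latent vectors fixed, the Wasserstein GAN objective is
$$\min_G\ \max_{D\ 1\text{-Lipschitz}}\ \frac1n\sum_{i}D(x_i)-\frac1m\sum_jD(G(z_j)).\tag{1}$$

**Every solution of (1) memorizes on $S_{\rm latent}$.** The minimum is zero. It is attained exactly when $G(z_1),\dots,G(z_m)$ lists each training point $\kappa$ times, and we call such a $G$ an *equilibrium*. The original GAN objective with all measurable discriminators has the same minimizers.

Any generator becomes an equilibrium after a modification on an arbitrarily small neighborhood of $S_{\rm latent}$. No guarantee can therefore hold for all equilibria.

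## 2 Fixing the latent vectors makes a random equilibrium generalize

We use two conditions.

**Regularity Condition I (data).** For some $\beta>0$ and $M>1$, we have $p\ge1/M$ and $\|p\|_{C^\beta}\le M$.

**Regularity Condition II (generator).** Under the prior $\Pi$, the $d$ coordinates of $G$ are i.i.d. centered isotropic Gaussian fields. Their covariance operator on $L^2(\gamma)$ has eigenvalue $\mu_l\asymp(1+l)^{-K-2s}$ on the spherical harmonics of degree $l$, for some $s>0$.

For ReLU networks with at least three layers, the neural tangent kernel has $s=1/2$ and the random feature kernel has $s=3/2$ [2]. At infinite width, the first is the covariance of the linearized network under a Gaussian parameter displacement. The second is the covariance of the network with Gaussian weights.

**The random equilibrium.** Let $\mathcal Y\subset(\mathbb R^d)^m$ be the countable set of vectors that, modulo 1, list each training point $\kappa$ times. Let $N$ be the Gaussian density of $(G(z_j))_j$ under $\Pi$. We define
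$$\Pi^\star\ \propto\ \sum_{y\in\mathcal Y}N(y)\,\Pi\big(\cdot\mid G(z_j)=y_j\text{ for all }j\big).$$
This is the weak limit, as the tolerance tends to zero, of drawing generators from $\Pi$ until the loss in (1) is within the tolerance. In particular, the assignment of latent vectors to datapoints is not prescribed.

**Theorem 2.1.** *Assume Regularity Conditions I and II, and $K\ge2s(\beta+d)$. Let $G^\star\sim\Pi^\star$, and put*
$$\varepsilon=m^{-\bar\beta/K}+\sqrt{\frac{m^{sd/K}}{n}},\qquad\bar\beta=\min\{s\beta,\ \beta+1-s\}.$$
*For every $\eta>0$, with probability $1-o(1)$ over $S_{\rm data}$, $S_{\rm latent}$ and $G^\star$,*
$$\mathrm{TV}(P_{G^\star},p)\le n^\eta\,\varepsilon .$$
*Here $n\to\infty$ with $d,K,\beta,M,\Pi$ fixed, and the $o(1)$ is uniform in $p$ and in $m\in\{n,2n,\dots\}$.*

For $s\le1$ and $\sigma=m^{-s/K}$, the bound reads $\sigma^\beta+(n\sigma^d)^{-1/2}$. This is the bias and variance bound of a kernel estimator of order $\beta$. Adding noise of size $\sigma$ to the training points would not achieve it for $\beta>2$, since that generally leaves a bias of order $\sigma^2$.

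**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the following hold with probability $1-o(1)$.*

*(a) If $s\le1$ and $m\asymp n^{K/(s(2\beta+d))}$, then $\mathrm{TV}(P_{G^\star},p)\le n^{-\beta/(2\beta+d)+o(1)}$.*

*(b) If $s\le1$, $\beta=K/(2s)-d$ and $m=n$, then $\mathrm{TV}(P_{G^\star},p)\le n^{-1/2+sd/K+o(1)}$.*

*(c) If $\beta>s-1$ and $n\le m\le n^{K/(sd)-c}$ for a fixed $c>0$, then $\mathrm{TV}(P_{G^\star},p)\le n^{-\Omega(1)}$.*

*(d) For all $r>0$, $\ \Pr_{z\sim\gamma}[\operatorname{dist}(G^\star(z),S_{\rm data})\le r]\le O(nr^d)+n^{o(1)}\varepsilon$.*

Parts (a)–(c) follow by substitution. Part (d) holds because the $r$-neighborhood of $S_{\rm data}$ has $p$-mass $O(nr^d)$.

No estimator improves on the exponent in (a) uniformly over Condition I [27]. By (b), one latent vector per datapoint gives nearly the parametric rate when $K$ is large and $p$ is very smooth. Part (c) includes the ReLU network with Gaussian weights when $\beta>1/2$. By (d), the generator's copy rate exceeds that of a fresh real sample by at most the estimation error, although its copy rate on $S_{\rm latent}$ is one.

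## 3 Overview of the proof

An expectation under $\Pi^\star$ is a ratio. After averaging over $S_{\rm latent}$, its numerator becomes an integral of the likelihood $\prod_iP_G(x_i)^\kappa$ against the prior. We show that this penalizes generators far from $p$ (Section A.2).

The denominator must be bounded below for the latent vectors that were actually drawn. This takes three steps.

- We steer a prior sample toward $p$, one scale at a time, at a small cost in relative entropy (Section A.3). At each scale we correct only the $d$-dimensional output law. Prescribing the generator on the $K$-dimensional latent space would cost too much.
- We extract from the remaining randomness an independent Gaussian noise for each latent vector (Section A.4). The denominator then becomes an expected permanent.
- We bound the permanent by an entropic transport cost, which we estimate with an explicit coupling (Sections A.5 and A.6).

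## 4 Conclusion

In the model studied here, the remedy proposed in [18] does more than prevent copying. The number of latent vectors can serve as the only tuning parameter of a nearly optimal density estimator, even with an unrestricted discriminator and zero training loss.

Our analysis is asymptotic, in fixed dimension and at infinite width, and it gives no efficient way to sample $\Pi^\star$. We do not prove a matching lower bound for each $m$, and for $s>1$ our bound does not reach the minimax exponent. It remains open whether gradient training finds equally good equilibria.

## A Appendix

### A.1 Notation and a concentration lemma

Put
$$L=\log n,\quad\sigma=m^{-s/K},\quad\Gamma=\frac K{2s},\quad s'=\min(s,1),\quad\lambda_*=m^{s'/K},\quad\delta=\lambda_*^{-1-\beta}.$$
Then
$$m=\sigma^{-2\Gamma},\quad\Gamma\ge\beta+d,\quad\lambda_*\le1/\sigma,\quad\sigma^\beta\le\delta/\sigma,\quad\varepsilon=\delta/\sigma+(n\sigma^d)^{-1/2}.$$
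We may assume $\varepsilon\le L^{-3}$, since otherwise the theorem is trivial. In particular $m\le n^{K/(sd)}$.

We take $\eta$ small and $n$ large. The symbol $\lesssim$ hides constants depending on the fixed parameters and on $\eta$, and $\tilde O$ also hides powers of $L$. Constants $C$ in exponents do not depend on $\eta$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write $\|\cdot\|_{\rm sg}$ for the sub-Gaussian Orlicz norm, and $\|\cdot\|_1$ also for the total variation norm of a measure.

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$ modulo 1. Fix a smooth radial cutoff $\chi$ that equals 1 on $|\xi|\le1$ and 0 on $|\xi|\ge2$. We use the Fourier multipliers
$$S_\lambda=\chi(\xi/\lambda),\qquad\Delta_\lambda=S_\lambda-S_{\lambda/2},\qquad D_t=\chi(\sqrt t\,\xi)\,e^{2\pi^2t|\xi|^2}.$$
Their kernels are uniformly bounded in $L^1$, and $\varphi_t*D_t=S_{1/\sqrt t}$. For $e$ of mean zero, let
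$$\|e\|_{-1}^2=\sum_{\xi\ne0}|\hat e(\xi)|^2/|\xi|^2,\qquad\|e\|_*=\inf\{\|V\|_\infty:\operatorname{div}V=e\}.$$
With $\beta'=\min(\beta,1)$, we have the standard estimates
$$\|e\|_{-1}\lesssim\|e\|_*\lesssim\min\Big(\|e\|_\infty,\sum_{\xi\neq0}\frac{|\hat e(\xi)|}{|\xi|}\Big),\qquad\|D_te\|_\infty\lesssim t^{-1/2}\|e\|_*,$$
$$\|(I-S_\lambda)p\|_\infty+\lambda\|(I-S_\lambda)p\|_*\lesssim\lambda^{-\beta},\qquad\|D_tp-p\|_\infty\lesssim t^{\beta'/2}.$$

All Gaussian fields below have i.i.d. centered isotropic coordinates. Let $R_\lambda$ be the field with eigenvalues $\min(\mu_l,\lambda^{-2\Gamma-2})$. The degree-$l$ harmonics have dimension $\asymp(1+l)^{K-1}$, so each coordinate of $R_\lambda$ has pointwise variance $\asymp\lambda^{-2}$. With $\alpha=K/2+s$, its Cameron–Martin norm satisfies
$$\|u\|_{R_\lambda}^2\lesssim\|u\|_{H^\alpha}^2+\lambda^{2\alpha/s}\|u\|_2^2.\tag{2}$$
Both $G\sim\Pi$ and $R_{\lambda'}$, for $\lambda'\le\lambda$, are distributed as $R_\lambda$ plus an independent field.

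**Lemma A.1.** *Let $F$ be a fixed generator and $\psi$ a smooth function on $\mathbb T^d$.*

*(a) Let $R$ have eigenvalues at most $\lambda^{-2\Gamma-2}$ and pointwise variance $t$. Then $\mathbb EP_{F+R}=\varphi_t*P_F$, and*
$$\Big\|\int\psi\,d(P_{F+R}-\varphi_t*P_F)\Big\|_{\rm sg}\lesssim\|\nabla\psi\|_\infty\lambda^{-\Gamma-1}.$$

*(b) Let $\psi$ have frequencies in $\lambda/2\le|\xi|\le2\lambda$, with $\lambda\ge3$, and let $R=R_{\lambda/\log\lambda}$. Then*
$$\Big\|\int\psi\,dP_{F+R}\Big\|_{\rm sg}\lesssim\|\psi\|_\infty\lambda^{-\Gamma}(\log\lambda)^{\Gamma+1}.$$

*Proof.* The map $R\mapsto\int\psi(F+R)\,d\gamma$ is $\|\nabla\psi\|_\infty$-Lipschitz on $L^2(\gamma)$. Also, $R$ is a $\lambda^{-\Gamma-1}$-Lipschitz function of its standard Gaussian coefficients. So (a) follows from Lemma B.1. For (b), apply (a) and use $\|\nabla\psi\|_\infty\lesssim\lambda\|\psi\|_\infty$ and $\|\varphi_t*\psi\|_\infty\lesssim\lambda^de^{-c\log^2\lambda}\|\psi\|_\infty$. ∎

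Finally, let $\bar x_1,\dots,\bar x_m$ list each training point $\kappa$ times. The normalized denominator of $\Pi^\star$ is
$$Z=\frac{(\kappa!)^n}{m!}\,\frac{\sum_{y\in\mathcal Y}N(y)}{\prod_{i\le m}p(\bar x_i)}.$$

### A.2 Bounding the numerator

**Proposition A.2.** *Let $\tau=L^2\varepsilon$ and $\Phi(G)=\exp(m\tau\|P_G-p\|_1/2)$. With probability $1-o(1)$,*
$$Z\,\mathbb E_{\Pi^\star}\Phi\le\exp\big(\tilde O(m\varepsilon^2)\big).$$

*Proof.* **Averaging over the latent vectors.** The function $\Phi$ is lower semicontinuous under uniform convergence. The law of $G$ given $(G(z_j))_j=y$ is a fixed Gaussian law shifted linearly in $y$. So $y\mapsto N(y)\,\mathbb E[\Phi\mid y]$ is lower semicontinuous, and
$$Z\,\mathbb E_{\Pi^\star}\Phi\le\liminf_{\iota\to0}\mathbb E_\Pi\Big[\Phi(G)\frac1{m!}\sum_{\pi}\prod_j\frac{\varphi_\iota(\bar x_{\pi(j)}-G(z_j))}{p(\bar x_{\pi(j)})}\Big],$$
where $\pi$ ranges over the permutations of $[m]$. Write $P^\iota=\varphi_\iota*P_G$ and $\ell=\int\log(P^\iota/p)\,dp_n$. Integrating over the $z_j$ and using Fatou's lemma gives
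$$\mathbb E_{S_{\rm latent}}\big[Z\,\mathbb E_{\Pi^\star}\Phi\big]\le\liminf_{\iota\to0}\mathbb E_\Pi\big[\Phi\,e^{m\ell}\big].\tag{3}$$

**An event for the data.** Let $\Lambda=1/\sigma$, so that $\Lambda^d\le n\varepsilon^2$. In this proof $\lambda$ ranges over $\{2^j\Lambda:j\ge0\}$. Let $\omega$ be the measure $p_n/p$. With probability $1-o(1)$,
$$\|S_{8\lambda}(\omega-1)\|_\infty\le\frac\tau4\Big(\frac\lambda\Lambda\Big)^d\ \text{ for all }\lambda,\qquad\Big|\int(I-S_\Lambda)p\,d\omega\Big|\le\tau^2.\tag{4}$$
For $\lambda^d\le n$, Bernstein's inequality on a polynomial grid bounds the first quantity by $O(L\sqrt{\lambda^d/n})$. For $\lambda^d>n$ it is $O(L\lambda^d/n)$, because every cube of side $n^{-1/d}$ contains $O(L)$ datapoints. The second integral has mean zero and standard deviation $\lesssim\sigma^\beta/\sqrt n\le\varepsilon^2$. We now fix data satisfying (4).

**Linearizing the likelihood.** Let $g=S_\Lambda(P^\iota-p)$ and $\psi=S_{2\Lambda}\operatorname{sign}(g)$. Then $\|\psi\|_\infty\lesssim1$ and $\int\psi g=\|g\|_1$. The inequality $\log u\le au-1-\log a$, with $a=1-\tau\psi$, gives
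$$\ell\le\int(1-\tau\psi)P^\iota\,d\omega-1-\int\log(1-\tau\psi)\,dp_n .$$
Substitute $P^\iota=p+g-(I-S_\Lambda)p+(I-S_\Lambda)P^\iota$. The four parts contribute as follows.

- The part $p$, together with the last two terms of the display, gives $\int[-\tau\psi-\log(1-\tau\psi)]\,dp_n\lesssim\tau^2$.
- The part $g$ gives $-\tau\|g\|_1+\int(1-\tau\psi)g\,S_{8\Lambda}(\omega-1)\le-\tau\|g\|_1/2$.
- The part $(I-S_\Lambda)p$ gives $O(\tau^2+\tau\sigma^\beta)=O(\tau^2)$.
- The last part gives $Y(\psi):=\sum_{\lambda>\Lambda}\int\varphi_\iota*\Delta_\lambda[(1-\tau\psi)\omega]\,dP_G$.

The unit ball of a $k$-dimensional normed space lies in twice the convex hull of a $1/2$-net with at most $5^k$ points. Since $Y$ is affine, we get $Y(\psi)\le\max_{\psi'\in\mathcal F}Y(\psi')$. Here $\mathcal F$ is a fixed set of $e^{O(\Lambda^d)}$ uniformly bounded trigonometric polynomials of degree at most $4\Lambda$.

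Put $H=\sum_{\lambda>\Lambda}\|\Delta_\lambda P_G\|_1$. For small $\iota$, uniformly in $G$, we have $\|P_G-p\|_1\le\|g\|_1+H+O(\sigma^\beta)$. Hence
$$\Phi\,e^{m\ell}\le e^{O(m\tau^2)}\sum_{\psi\in\mathcal F}\exp\big(mY(\psi)+m\tau H/2\big).\tag{5}$$

**High frequencies.** For $\psi\in\mathcal F$ and $\lambda>\Lambda$,
$$\Delta_\lambda[(1-\tau\psi)\omega]=-\tau\Delta_\lambda\psi+\Delta_\lambda[(1-\tau\psi)S_{8\lambda}(\omega-1)].$$
By (4), this has supremum $\lesssim\tau(\lambda/\Lambda)^d$. Since $\Gamma>d$ and $\Lambda^\Gamma=\sqrt m$, summing Lemma A.1(b) over $\lambda$ gives $\|Y(\psi)\|_{\rm sg}=\tilde O(\tau/\sqrt m)$, uniformly in $\iota$.

By the same net argument, $\|\Delta_\lambda P_G\|_1$ is at most a maximum of $e^{O(\lambda^d)}$ variables, each of sub-Gaussian norm $\lesssim b_\lambda:=\lambda^{-\Gamma}(\log\lambda)^{\Gamma+1}$. It is therefore at most $O(b_\lambda\lambda^{d/2})$ plus a variable of sub-Gaussian norm $O(b_\lambda)$. Summing over $\lambda$, we get $H\le\tilde O(\varepsilon)+H'$ with $\|H'\|_{\rm sg}=\tilde O(m^{-1/2})$.

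Since $\Lambda^d\le m\varepsilon^2$, the $\Pi$-expectation of (5) is at most $\exp(\tilde O(m\varepsilon^2))$. The claim follows from (3) and Markov's inequality. ∎

### A.3 Steering the prior toward the data distribution

Write $G\sim\Pi$ as a sum $X+R'$ of independent fields, where $R'$ has half the covariance of $R_{1/\sigma}$. We change the law of $X$ by a Newton iteration with smoothing, in the style of Nash and Moser.

**Lemma A.3.** *There is a random field $\tilde X$, independent of $R'$, $S_{\rm data}$ and $S_{\rm latent}$, such that*
$$\mathrm{KL}(\tilde X\,\|\,X)\le n^{C\eta}m\delta^2/\sigma^2,\qquad\mathbb E\|P_{\tilde X+R'}-p\|_{-1}^2\le n^{C\eta}\delta^2.$$

*Proof.* Let $A=n^\eta$ and $\lambda_k=A^{k_0+k}$, where $k_0$ is a large constant independent of $\eta$. Let $J$ be the last index with $\lambda_J\le\lambda_*$. For small $\eta$ we have $0\le J\le C/\eta$. Let $t_k\asymp\lambda_k^{-2}$ be the pointwise variance of $R_{\lambda_k}$.

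Split $X=G_0+\dots+G_{J+1}$ into independent fields such that $G_{k+1}+\dots+G_{J+1}+R'$ has the law of $R_{\lambda_k}$ for each $k\le J$. For $k\le J$, the field $G_k$ is then a spherical polynomial of degree $\lesssim\lambda_k^{1/s}$.

We will choose controls $u_k$ that depend only on $G_0,\dots,G_k$. Put $F_k=\sum_{i\le k}(G_i+u_i)$ and $\rho_k=\varphi_{t_k}*P_{F_k}$. With $B$ a large fixed power of $\lambda_0$, we maintain
$$\|\rho_k-p\|_*\le A^{\Gamma+2}\lambda_k^{-1-\beta},\tag{6}$$
$$\lambda_k\|\nabla^iF_k\|_\infty\lesssim(B\lambda_k^{1/s'})^i\qquad(1\le i\le\lceil\alpha\rceil).\tag{7}$$

**Initialization.** Tile $\mathbb T^d$ by cubes of side $r\asymp\lambda_0^{-d-\beta-2}$. The density $D_{t_0}p$ is bounded below. Cut the sphere into latitude bands whose masses are those of the cubes under this density. Each band has height $\gtrsim r^d$, since a coordinate of $z$ has bounded density.

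Let $F_0$ map each band to the center of its cube, with smooth transitions of height $r^{d+1}$, and put $u_0=F_0-G_0$. Then $\|F_0\|_{C^i}\lesssim r^{-(d+1)i}$, which gives (7). Also $W_1(P_{F_0},D_{t_0}p)\lesssim r$, so $\|\rho_0-S_{1/\sqrt{t_0}}\,p\|_\infty\lesssim\lambda_0^{d+1}r$, which gives (6). By (2), $\mathbb E\|u_0\|^2_{R_{\lambda_0}}\le n^{C\eta}$.

**Revealing the next scale.** For $1\le k\le J$, abbreviate $\lambda=\lambda_k$, $t=t_k$ and $S=S_{1/\sqrt t}$. Put
$$F=F_{k-1}+G_k,\qquad\nu=P_F,\qquad\rho=\varphi_t*\nu,\qquad\nu_0=\varphi_{t_{k-1}-t}*P_{F_{k-1}}.$$
By Lemma A.1(a), Gaussian tail bounds and union bounds, outside an event of negligible probability,
$$|\hat\nu(\xi)-\hat\nu_0(\xi)|\le L|\xi|\lambda_{k-1}^{-\Gamma-1}\ \text{ for }|\xi|\le2L\lambda,\qquad\|G_k\|_\infty\le L/\lambda_{k-1}.\tag{8}$$
If (8) fails, we set $u_k$ and all later controls to zero. Suppose that it holds.

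The Fourier content of $\varphi_t$ above $L\lambda/2$ is negligible. So is that of $\nu_0$, and of $\rho_{k-1}=\varphi_t*\nu_0$, above $L\lambda_{k-1}$, which is much smaller than $\lambda$. Summing (8) gives $\|\rho-\rho_{k-1}\|_*\lesssim LA^{\Gamma+1}\lambda^{d-\Gamma-1}$. Since $\Gamma\ge\beta+d$, we obtain
$$\|(I-S)(\rho-p)\|_*\lesssim LA^{\Gamma+1}\lambda^{-1-\beta},\qquad\|\rho-p\|_*<A^C\lambda^{-1-\beta}.\tag{9}$$
Moreover, $\nu_0=D_t\rho_{k-1}$ up to a negligible error. So (6) and (8) give
$$\|S_{L\lambda}\nu-p\|_\infty\lesssim L(L\lambda)^{d+1}\lambda_{k-1}^{-\Gamma-1}+\lambda\|\rho_{k-1}-p\|_*+\lambda^{-\beta'}\le A^C\lambda^{-\beta'}.\tag{10}$$
These exponents $C$, and those in the next step, do not depend on $k_0$.

**The correction.** Choose $V$ with $\operatorname{div}V=\rho-p$ and $\|V\|_\infty\le A^C\lambda^{-1-\beta}$. Set
$$v=(D_tV)\cdot S(1/p),\qquad u_k=v\circ F.$$
The field $v$ is a trigonometric polynomial of degree $\lesssim\lambda$, and $\|v\|_\infty\le\sqrt t$ if $k_0$ is large. We have $\rho_k=\rho-\operatorname{div}W$, where
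$$W(x)=\int_0^1\!\!\int v(y)\,\varphi_t(x-y-\theta v(y))\,\nu(dy)\,d\theta .$$
For $|a|\le\sqrt t$, we have $|\varphi_t(x-a)-\varphi_t(x)|\lesssim\lambda|a|\varphi_{2t}(x)$. Also $\varphi_{2t}*\nu\lesssim1$ by (10). Hence $W=\varphi_t*(v\nu)+O(\lambda\|v\|_\infty^2)$ uniformly.

Replacing $\nu$ by $S_{L\lambda}\nu$ in this expression changes it negligibly, because $v\cdot(I-S_{L\lambda})\nu$ has only frequencies above $L\lambda/2$. Now (10) and $\|pS(1/p)-1\|_\infty\lesssim\lambda^{-\beta'}$ give $W=SV+O(A^C\lambda^{-1-\beta-\beta'})$. Therefore
$$\|\rho_k-p\|_*\le\|(I-S)(\rho-p)\|_*+O(A^C\lambda^{-1-\beta-\beta'}).$$
Taking $k_0\ge C/\beta'$ and using (9) proves (6).

By (8), Bernstein's inequality for spherical polynomials and the induction hypothesis, $F$ satisfies the bound in (7). The chain rule then gives
$$\|\nabla^iu_k\|_\infty\lesssim\|v\|_\infty(B\lambda^{1/s'})^i\qquad(0\le i\le\lceil\alpha\rceil).$$
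This proves (7) for $F_k$. By interpolation and (2), it also gives
$$\|u_k\|_{R_{\lambda_k}}^2\le n^{C\eta}\lambda_k^{2\alpha/s'-2-2\beta}\le n^{C\eta}\lambda_*^{2\alpha/s'-2-2\beta}=n^{C\eta}m\delta^2/\sigma^2,$$
because $2\alpha/s'\ge2\Gamma+2>2\beta+2$. The same bound holds for $u_0$ in expectation.

**The relative entropy.** Let $\tilde X=X+\sum_{k\le J}u_k$, and let $\Sigma_j$ be the covariance operator of $G_j$. Split $u_k=\sum_{j>k}u_{kj}$, where $u_{kj}=\Sigma_j(\sum_{i>k}\Sigma_i)^{-1}u_k$. Since $\sum_{i>k}\Sigma_i$ is at least half the covariance of $R_{\lambda_k}$, the Cameron–Martin norms satisfy $\sum_j\|u_{kj}\|_{G_j}^2\le2\|u_k\|_{R_{\lambda_k}}^2$.

Thus $\tilde X$ arises by shifting each $G_j$ by $\sum_{k<j}u_{kj}$, which is determined by the earlier fields. The chain rule for relative entropy and Lemma B.4(b) give
$$\mathrm{KL}(\tilde X\|X)\le(J+1)\sum_k\mathbb E\|u_k\|^2_{R_{\lambda_k}}.$$
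This proves the first claim.

**The final error.** The field $\tilde X+R'$ is $F_J$ plus an independent copy of $R_{\lambda_J}$. Given $F_J$, the measure $P_{\tilde X+R'}$ has mean $\rho_J$. Its Fourier coefficient at $\xi$ has variance $\lesssim|\xi|^2\lambda_J^{-2\Gamma-2}$ by Lemma A.1(a). For $|\xi|>L^2\lambda_J$, the variance is also $\lesssim|\xi|^{-2\Gamma}(\log|\xi|)^{2\Gamma+2}$ by Lemma A.1(b). Hence
$$\mathbb E\|P_{\tilde X+R'}-\rho_J\|_{-1}^2=\tilde O(\lambda_J^{d-2\Gamma-2}).$$
Combine this with (6) and $\lambda_J>\lambda_*/A$. Failures of (8) contribute negligibly, since $\|\rho_J\|_\infty$ is always at most polynomial in $n$. ∎

### A.4 Extracting independent noise

Nearby latent vectors have strongly correlated outputs, so we group the latent vectors by how isolated they are. Let $h=m^{-1/K}$, and let $r_j$ be the Euclidean distance from $z_j$ to its nearest neighbor in $S_{\rm latent}$.

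The *class* $a(j)$ is the least integer $a\ge0$ with $r_j>2^{-a}h$. Let $m_a$ be the size of class $a$. Put $\sigma_a=c\sigma2^{-as}$ for a small constant $c$. A cap of radius $h$ has measure $\asymp1/m$, so
$$M_a:=\mathbb Em_a\asymp m2^{-aK}\asymp m(\sigma_a/\sigma)^{2\Gamma}.\tag{11}$$

**Lemma A.4.** *(a) Given $S_{\rm latent}$, we can write $R'(z_j)=w_j+\sigma_{a(j)}\zeta_j$, where the $\zeta_j$ are i.i.d. standard Gaussian vectors independent of $(w_j)_j$.*

*(b) If $|\psi|\le2$ and $\int\psi\,d\gamma=0$, then $T=\sum_{j:a(j)=a}\psi(z_j)$ satisfies $\mathbb E[|T|^2/m_a]\lesssim1$, with the convention $0/0=0$.*

*Proof.* (a) For $y\in\mathbb R^m$, let $u_y$ be a sum of smooth bumps of height $y_j$ and radius $\varrho_j=2^{-a(j)-1}h$, centered at the $z_j$. Their supports are disjoint, so $\|u_y\|_{H^i}^2\lesssim\sum_jy_j^2\varrho_j^{K-2i}$ for each fixed integer $i\ge0$. Interpolation between weighted $\ell^2$ spaces extends this to $i=\alpha$. By (2), $\|u_y\|_{R'}^2\lesssim\sum_jy_j^2\varrho_j^{-2s}$.

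Let $\Sigma$ be the covariance matrix of one coordinate of $(R'(z_j))_j$. The least squared Cameron–Martin norm of an interpolant of $y$ is $y^\top\Sigma^{-1}y$. Hence $\Sigma\succeq\operatorname{diag}(\sigma_{a(j)}^2)$ for small $c$, which proves (a).

(b) By rotation invariance, $\mathbb ET=0$. Deleting $z_k$ changes only its own term and the terms of the $O(1)$ points whose nearest neighbor is $z_k$. For $a\ge1$, it changes nothing unless $r_k\le2^{1-a}h$, an event of probability $\lesssim2^{-aK}$. The Efron–Stein inequality gives $\mathbb E|T|^2\lesssim M_a$, and likewise $\operatorname{Var}m_a\lesssim M_a$. Since $|T|\le2m_a$, Chebyshev's inequality yields
$$\mathbb E[|T|^2/m_a]\le2\,\mathbb E|T|^2/M_a+2M_a\Pr[m_a<M_a/2]\lesssim1.\qquad∎$$

### A.5 Matching outputs to the training set

For a probability measure $\nu$ on $\mathbb T^d$ and a noise level $\varsigma$, define
$$\mathcal J_\varsigma(\nu)=\inf_{\pi}\Big\{\mathrm{KL}(\pi\,\|\,\nu\otimes p_n)-\int\log\frac{\varphi_{\varsigma^2}(x-f)}{p(x)}\,\pi(df,dx)\Big\},$$
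where $\pi$ ranges over the couplings of $\nu$ and $p_n$.

**Lemma A.5.** *Let $n^{-C}\le\varsigma\le\sigma$, $t=\varsigma^2/L^2$ and $g_0=D_{2t}p$. There is a function $U_\varsigma\ge0$ of $S_{\rm data}$, with $\mathbb EU_\varsigma=\tilde O(\varsigma^{2\beta}+1/(n\varsigma^d))$, such that for every $\nu$,*
$$\mathcal J_\varsigma(\nu)\le Ct^{-1}\|\varphi_{\varsigma^2-2t}*\nu-g_0\|_{-1}^2+U_\varsigma .$$

*Proof.* Put $g=\varphi_t*g_0$ and $q=\varphi_t*g=S_{1/\sqrt{2t}}\,p$. The functions $g_0,g,q$ are densities bounded above and below. Define
$$k(b\mid x)=\frac{g(b)\varphi_t(x-b)}{q(x)},\qquad e=\frac1n\sum_ik(\cdot\mid x_i)-g.$$
Each $k(\cdot\mid x)$ is a density, with $k\lesssim\varphi_t(x-b)$ and $|\nabla_bk|\lesssim t^{-1/2}\varphi_{2t}(x-b)$.

**The size of $e$.** We have $\mathbb Ee=\int k(\cdot\mid x)(p-q)(x)\,dx$. Hence $\|\mathbb Ee\|_\infty+\sqrt t\,\|\nabla\mathbb Ee\|_\infty\lesssim t^{\beta/2}$. For smooth $\psi$,
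$$\int\psi\,\mathbb Ee=\int\psi\,(p-q)+\iint(\psi(b)-\psi(x))\,k(b\mid x)\,(p-q)(x)\,db\,dx.$$
Both terms are $O(t^{(1+\beta)/2}\|\nabla\psi\|_2)$, so $\|\mathbb Ee\|_{-1}\lesssim t^{(1+\beta)/2}$.

Splitting frequencies at $t^{-1/2}$ and using $d\ge2$ gives $\|k(\cdot\mid x)-1\|_{-1}^2\lesssim Lt^{1-d/2}$. Also $\|\nabla k(\cdot\mid x)\|_2^2\lesssim t^{-1-d/2}$. These two estimates bound the variance of $e$, and therefore
$$\mathbb E\big[t^{-1}\|e\|_{-1}^2+t\|\nabla e\|_2^2\big]\lesssim t^\beta+L/(nt^{d/2}).\tag{12}$$

**Case 1: $nt^{d/2}<L^3$.** Use a $W_2$-optimal coupling. Its mutual information is at most $\log n$, so $\mathcal J_\varsigma(\nu)\lesssim L+W_2^2(\nu,p_n)/\varsigma^2$. Pass from $\nu$ to $p_n$ through $\varphi_{\varsigma^2-2t}*\nu$, $g_0$, $g$ and $g+e$. Lemma B.3 gives
$$W_2(\nu,p_n)\lesssim\varsigma+\|\varphi_{\varsigma^2-2t}*\nu-g_0\|_{-1}+\|e\|_{-1}.$$
The claim follows from (12), since $L\le L^4/(nt^{d/2})$ in this case.

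**Case 2: $nt^{d/2}\ge L^3$.** By Bernstein's inequality on a polynomial grid, $\|e\|_\infty\le\frac12\min g_0$ except with negligible probability. On the exceptional event we use the product coupling, whose cost is $O(\varsigma^{-2})$.

Otherwise, the densities $\varphi_{\theta t}*g_0+\theta e$, for $0\le\theta\le1$, are bounded below. By the Fokker–Planck equation, they are the marginals of the diffusion
$$dY_\theta=\frac{-\nabla\Delta^{-1}e+\theta t\nabla e/2}{\varphi_{\theta t}*g_0+\theta e}(Y_\theta)\,d\theta+\sqrt t\,dB_\theta,\qquad Y_0\sim g_0,$$
where $\Delta$ is the Laplacian and $B$ is a Brownian motion.

We build a Markov chain $f\to b_0\to b_1\to x$ as follows.

1. Draw $f\sim\nu$, and add Gaussian noise of variance $\varsigma^2-2t$ to obtain $b_0$.
2. Couple $b_0$ with $Y_0$ optimally for $W_2$, and put $b_1=Y_1$. Its density is $g+e$.
3. Choose $x=x_i$ with probability $k(b_1\mid x_i)/(n(g+e)(b_1))$.

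Then $x\sim p_n$. We compare this chain with the finite measure
$$\nu(df)\,\varphi_{\varsigma^2-2t}(b_0-f)\,db_0\ \varphi_t(b_1-b_0)\,db_1\ \varphi_t(x-b_1)\,\frac{p_n(dx)}{p(x)}.$$
Projecting onto $(f,x)$ does not increase relative entropy, so
$$\mathcal J_\varsigma(\nu)\le\mathbb E_{b_0}\mathrm{KL}\big(\mathrm{law}(b_1\mid b_0)\,\|\,\varphi_t(\cdot-b_0)\big)-\mathrm{KL}(g+e\,\|\,g)+\int\log\frac pq\,dp_n.$$

The process $Y_\theta+(1-\theta)(b_0-Y_0)$, where $b_0-Y_0$ is a shortest displacement on the torus, runs from $b_0$ to $b_1$. Its drift is that of $Y$ plus $Y_0-b_0$. By Lemmas B.3 and B.4(c), the first term above is
$$\lesssim t^{-1}\|\varphi_{\varsigma^2-2t}*\nu-g_0\|_{-1}^2+t^{-1}\|e\|_{-1}^2+t\|\nabla e\|_2^2.$$
The second term is nonpositive. The third has mean $\mathrm{KL}(p\|q)\lesssim t^\beta$ and variance $\lesssim t^\beta/n$, so its expected absolute value is $\lesssim t^\beta+1/n$. Together with (12), this proves the lemma. ∎

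### A.6 Bounding the denominator

**Proposition A.6.** *With probability $1-o(1)$, $\ \log Z\ge-n^{C\eta}m\varepsilon^2$.*

*Proof.* Put $f_j=X(z_j)+w_j$, with $w_j$ from Lemma A.4(a). Given $f$, the outputs $G(z_j)$ are independent Gaussians. Hence
$$Z=\mathbb E_{X,w}\frac{\operatorname{per}Q}{m!},\qquad Q_{ij}=\frac{\varphi_{\sigma_{a(j)}^2}(\bar x_i-f_j)}{p(\bar x_i)}.$$

For each nonempty class $a$, let $\nu_a$ be the empirical measure of its $f_j$, and let $\pi_a$ be any coupling of $\nu_a$ and $p_n$. The matrix $W_{ij}=\pi_{a(j)}(\bar x_i\mid f_j)/\kappa$ is doubly stochastic. Applying Lemma B.2 and optimizing over the couplings gives
$$\log(\operatorname{per}Q/m!)\ge-\sum_am_a\mathcal J_{\sigma_a}(\nu_a).$$
By Lemma B.4(a),
$$-\log Z\le\mathrm{KL}(\tilde X\|X)+\mathbb E_{\tilde X,w}\sum_am_a\mathcal J_{\sigma_a}(\nu_a),\tag{13}$$
where from now on $f_j=\tilde X(z_j)+w_j$.

By a union bound over pairs, $\min_jr_j\ge h^2/L$ with probability $1-O(L^{-K})$. We therefore need only the $O(L)$ classes with $\sigma_a\gtrsim\sigma^2/L^s$. Fix one of them, and let $t=\sigma_a^2/L^2$ and $g_0=D_{2t}p$.

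The Fourier content of $\varphi_{\sigma_a^2-2t}$ above $1/\sqrt{2t}$ is negligible. So, up to a negligible error,
$$\varphi_{\sigma_a^2-2t}*\nu_a-g_0=D_{2t}(\varphi_{\sigma_a^2}*\nu_a-p).$$
Let $\tilde G=\tilde X+R'$, and let $\tilde\nu_a$ be the empirical measure of the outputs $\tilde G(z_j)$ in class $a$. Then $\varphi_{\sigma_a^2}*\nu_a=\mathbb E[\tilde\nu_a\mid S_{\rm latent},f]$.

The field $\tilde G$ is independent of $S_{\rm latent}$. So, conditionally on $\tilde G$, Lemma A.4(b) applies to each Fourier coefficient of $\tilde\nu_a-P_{\tilde G}$. With Jensen's inequality and Lemma A.3, this gives
$$\mathbb E\big[m_a\|\varphi_{\sigma_a^2-2t}*\nu_a-g_0\|_{-1}^2\big]\lesssim\sum_{0<|\xi|\le\sqrt{2/t}}|\xi|^{-2}+M_a\,\mathbb E\|P_{\tilde G}-p\|_{-1}^2\lesssim Lt^{1-d/2}+M_an^{C\eta}\delta^2.$$
By Lemma A.5, the contribution of class $a$ to (13) is therefore bounded by a nonnegative random variable with expectation
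$$\tilde O\Big(\sigma_a^{-d}+M_a\Big[n^{C\eta}\frac{\delta^2}{\sigma_a^2}+\sigma_a^{2\beta}+\frac1{n\sigma_a^d}\Big]\Big).$$
The first term is $\tilde O(\sigma^{-2d})$, and $\sigma^{-2d}\le m\sigma^{2\beta}$ because $\Gamma\ge\beta+d$. By (11) and $2\Gamma>d\ge2$, the remaining terms are at most a constant times their values at $a=0$. The total over all classes is thus $\tilde O(n^{C\eta}m\varepsilon^2)$. Markov's inequality and the relative entropy bound of Lemma A.3 finish the proof. ∎

### A.7 Proof of Theorem 2.1

By Propositions A.2 and A.6, with probability $1-o(1)$ we have $\mathbb E_{\Pi^\star}\Phi\le\exp(n^{C\eta}m\varepsilon^2)$. Since $\tau\ge\varepsilon$, Markov's inequality gives
$$\Pi^\star\big[\mathrm{TV}(P_G,p)>2n^{C\eta}\varepsilon\big]\le\exp(-n^{C\eta}m\varepsilon^2).$$
The right side tends to zero because $m\varepsilon^2\ge1$. All estimates are uniform in $p$ and $m$, and $C$ does not depend on $\eta$. Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎

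## B Useful Lemmas

We collect the standard results used above.

**Lemma B.1** ([3]). *A function $f$ of independent standard Gaussians that is $\ell$-Lipschitz in the Euclidean norm satisfies $\|f-\mathbb Ef\|_{\rm sg}\le C\ell$. Also (Efron–Stein), if $T$ is a function of independent variables and $T_k$ does not depend on the $k$-th one, then $\operatorname{Var}T\le\sum_k\mathbb E|T-T_k|^2$.*

**Lemma B.2.** *For a positive $m\times m$ matrix $Q$ and any doubly stochastic matrix $W$,*
$$\log\frac{\operatorname{per}Q}{m!}\ge\sum_{i,j}W_{ij}\log\frac{Q_{ij}}{mW_{ij}}.$$

*Proof.* Rescaling a row or column of $Q$ changes both sides equally. By Sinkhorn's theorem, we may therefore assume that $Q$ is doubly stochastic. Then $\operatorname{per}Q\ge m!/m^m$ by the Egorychev–Falikman theorem [6, 7], while $\sum W_{ij}\log(Q_{ij}/W_{ij})\le0$ by Jensen's inequality. ∎

**Lemma B.3** ([20]). *If $g\ge c>0$ is a density on $\mathbb T^d$ and $\nu$ is any probability measure, then $W_2(\nu,g)\le Cc^{-1/2}\|\nu-g\|_{-1}$.*

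**Lemma B.4.** *(a) (Gibbs) For probability measures $P,P'$ and $f\in L^1(P')$, $\ \log\mathbb E_Pe^f\ge\mathbb E_{P'}f-\mathrm{KL}(P'\|P)$.*

*(b) (Cameron–Martin) For a centered Gaussian field $R$ and a fixed $u$ in its Cameron–Martin space, $\mathrm{KL}(R+u\,\|\,R)=\|u\|_R^2/2$.*

*(c) (Girsanov) If $dX_\theta=v_\theta\,d\theta+\sqrt t\,dB_\theta$, with $X_0=x$ and a bounded adapted drift $v$, then*
$$\mathrm{KL}\big(\mathrm{law}(X_1)\,\|\,\mathcal N(x,tI)\big)\le\frac1{2t}\,\mathbb E\int_0^1|v_\theta|^2\,d\theta .$$
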